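# The limits of score control variates for Gaussian variational inference on the Bures–Wasserstein manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gaussian variational inference on the Bures–Wasserstein manifold estimates a gradient and a Hessian from one sample per step. Luu et al. (2025) add a multiple of the Gaussian score to the gradient estimator, prove that its variance falls, and recommend doing so in all cases. We determine how far this approach can go for strongly log-concave, log-smooth targets. For each target, we prove a lower bound on the asymptotic Wasserstein error of all schemes that apply linear or quadratic control variates to the gradient and the Hessian. A method with no coefficients to tune attains the bound exactly, whereas the score control variate misses it on every skewed target. We then construct targets on which the score control variate cuts the gradient variance fiftyfold, yet multiplies the squared error of the averaged iterate by a factor of order $\min\{\sqrt d,\kappa^{1/3}\}$, where $d$ is the dimension and $\kappa$ the condition number. This factor is the worst possible up to one logarithm.

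## 1 Introduction

Variational inference (VI) replaces a target $\pi\propto e^{-V}$ by the closest member of a tractable family. For the family $\mathrm{BW}(\mathbb R^d)$ of non-degenerate Gaussians, the problem is
$$\hat\pi=\arg\min_{\mu\in \mathrm{BW}(\mathbb R^d)}\mathcal F(\mu),\qquad \mathcal F(\mu)=\int V\,d\mu+\int\log\mu\,d\mu .$$

Lambert et al. (2022) solve it by following the gradient flow of $\mathcal F$ in the Bures–Wasserstein (BW) geometry. Diao et al. (2023) give a forward–backward discretization, SGVI, which evaluates $\nabla V$ and $\nabla^2V$ at one sample $X_k\sim\mathcal N(m_k,\Sigma_k)$ per step. Luu et al. (2025) replace the gradient by $\nabla V(X_k)-c\,\Sigma_k^{-1}(X_k-m_k)$. Their method, SVRGVI, has a smaller gradient variance near $\hat\pi$ and better constants in the convergence bounds.

Later work has sharpened the iteration bounds (Kim et al., 2026) and used the same correction in accelerated and natural-gradient methods (Park et al., 2026; Lai & Chen, 2026). Park et al. also prove a worst-case lower bound of $\kappa^{1-o(1)}$ queries. The convergence guarantees in these works are upper bounds that pass through the variance of a single step. They do not say which of two methods is more accurate on a given target, or what the best control variate could achieve.

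We answer both questions in the small-step limit. The variance of a single step turns out to be the wrong criterion. The gradient and Hessian errors of SGVI come from the same sample and partly cancel, and the score control variate removes one side of that cancellation.

**Contributions.** We compute the exact asymptotic errors of SGVI and SVRGVI and prove the following.

- **Thm. 1.** Linear and quadratic control variates with arbitrary adaptive coefficients obey an explicit lower bound on each target. Plain SGVI attains the linear bound if it reports the average of its *samples*. One rank-one term in the Hessian estimator, together with sample moments as output, attains the quadratic bound.
- **Thm. 2.** SVRGVI can be worse than SGVI by an unbounded factor, even when it reduces the variance at every iteration.
- **Thm. 3.** For averaged iterates, the worst-case factor is $\min\{\sqrt d,\kappa^{1/3}\}$ up to a logarithm.
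- **Thm. 4.** For the total error of the last iterate, the factor lies in $[(1-c)^2,\,1+2c^2]$. It can exceed one in dimension one.

## 2 Background

Throughout, $V\in C^2(\mathbb R^d)$ satisfies $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and $\kappa=\beta/\alpha$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\mathcal S^d$ for the symmetric matrices, and $Z$ for a standard Gaussian vector.

### 2.1 Bures–Wasserstein geometry near the optimum

The minimizer $\hat\pi=\mathcal N(\hat m,\hat\Sigma)$ is characterized by $\mathbb E_{\hat\pi}\nabla V=0$ and $\mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}$ (Lambert et al., 2022). Choose axes so that $\hat\Sigma=\mathrm{diag}(\lambda_i)$. Set $U(z)=V(\hat m+\hat\Sigma^{1/2}z)$ and $S=\nabla^2U(Z)$. Then
$$\mathbb E\nabla U(Z)=0,\qquad \mathbb ES=I,\qquad \alpha\hat\Sigma\preceq S\preceq\beta\hat\Sigma\preceq\kappa I. \tag{1}$$

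We describe a Gaussian $\mu_\theta$ by $\theta=(a,A)\in\mathbb R^d\times\mathcal S^d$, where $m=\hat m+\hat\Sigma^{1/2}a$ and $\Sigma=\hat\Sigma^{1/2}(I+2A)\hat\Sigma^{1/2}$. In these coordinates the BW metric at $\hat\pi$ (Bhatia et al., 2019) is
$$\|\theta\|_G^2=\langle\theta,G\theta\rangle=\sum_i\lambda_ia_i^2+\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}A_{ij}^2 .$$
Thus, uniformly over the set $\mathcal K$ of covariances with spectrum in $[1/(4\beta),4/\alpha]$,
$$W_2(\mu_\theta,\hat\pi)=\|\theta\|_G+O(\|A\|^2). \tag{2}$$

Define $T_{ijk}=\mathbb E[Z_iS_{jk}]$ and $Q_{ijkl}=\mathbb E[(Z_iZ_j-\delta_{ij})S_{kl}]$. Both tensors are fully symmetric, because integration by parts moves all derivatives onto the Gaussian density. We view them as maps $T:\mathcal S^d\to\mathbb R^d$ and $Q:\mathcal S^d\to\mathcal S^d$, and call the target *skewed* if $T\ne0$.

The Hessian of $\mathcal F$ at $\theta=0$ is (Appendix A.1)
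$$H(a,A)=\big(a+TA,\ T^*(a+TA)+KA\big),\qquad K=Q+2I-T^*T\succeq I. \tag{3}$$
The mean block of $H^{-1}$ is $\Lambda=I+TK^{-1}T^*$. This is the linear-response covariance of Giordano et al. (2018) in whitened coordinates.

### 2.2 Stochastic Gaussian VI

Fix $m_0$ and $\beta^{-1}I\preceq\Sigma_0\preceq\alpha^{-1}I$. Let $Z_0,Z_1,\dots$ be independent standard Gaussians and $\mathcal P_k=\sigma(Z_0,\dots,Z_{k-1})$. Put $X_k=m_k+\Sigma_k^{1/2}Z_k$ and $s_k=\Sigma_k^{-1}(X_k-m_k)$. Given estimators $b_k$ and $S_k$, the iterates $\mu_k=\mathcal N(m_k,\Sigma_k)$ follow
$$m_{k+1}=m_k-\eta b_k,\qquad \Sigma_{k+1}=J_\eta\big((I-\eta S_k)\Sigma_k(I-\eta S_k)\big), \tag{4}$$
where $J_\eta(x)=\frac12\big(x+2\eta+\sqrt{x(x+4\eta)}\big)$ acts on eigenvalues.

SGVI uses $b_k=\nabla V(X_k)$ and $S_k=\nabla^2V(X_k)$. For $c\in[0,1]$, SVRGVI($c$) uses $b_k=\nabla V(X_k)-c_ks_k$ instead. Here $c_k$ may be any bounded function of $\mu_k$ that is continuous at $\hat\pi$ with value $c$. This covers the constant choice $c_k=c$. It also covers
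$$c_k=\min\big\{c,\ \mathrm{Tr}(\mathbb E_{\mu_k}\nabla^2V)/\mathrm{Tr}(\Sigma_k^{-1})\big\}. \tag{5}$$
The control variate changes the variance of $b_k$ by $c_k^2\,\mathrm{Tr}\,\Sigma_k^{-1}-2c_k\mathrm{Tr}\,\mathbb E_{\mu_k}\nabla^2V$ (Luu et al., 2025, Lem. 1). So for $c>0$, the choice (5) strictly reduces the variance at every iteration.

All limits are taken as $N\to\infty$ with the target fixed and $\eta=N^{-\gamma}$, for any fixed $\gamma\in(1/2,1)$. We discard $k_0=2\lceil\eta^{-1}\log^2N\rceil=o(N)$ steps. A *weighted output* is the Gaussian with parameters $\sum_{k=k_0}^Nw_k(m_k,\Sigma_k)$, where the weights are deterministic, nonnegative and sum to one. Examples are the last iterate $\mu_N$ and the uniform average $\bar\mu_N$.

## 3 Optimal variance reduction for Gaussian VI

We first specify the methods that the lower bound covers. Let $r\in\{1,2\}$. A *correction of degree $r$* is a polynomial in $Z_k$ of degree at most $r$, with values in $\mathbb R^d\times\mathcal S^d$ and Gaussian mean zero. Its coefficients must be $\mathcal P_k$-measurable and bounded uniformly in $k$ and $N$. They may depend on the target in any way.

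A *scheme of degree $r$* does two things.

1. It runs (4) with $(b_k,S_k)=(\nabla V(X_k),\nabla^2V(X_k))+p_k(Z_k)$, for corrections $p_k$.
2. It adds $N^{-1}\sum_{k=k_0}^Np_k'(Z_k)$ to a weighted output, for further corrections $p_k'$.

Two safeguards keep the covariances in $\mathcal K$. The Hessian part of $p_k$ is used only when $\|Z_k\|\le\eta^{-1/4}$ and the spectrum of $\Sigma_k$ lies in $[1/(2\beta),2/\alpha]$. The final covariance is projected onto $\mathcal K$. Neither safeguard affects SGVI or SVRGVI.

Degree one includes SVRGVI, its matrix-coefficient variants, and score corrections of the Hessian. Degree two includes every control variate that is linear in the Fisher score of $\mu_k$. These have order $d^4$ coefficients, but the optimal ones never need to be estimated.

For intuition, suppose the draws $X_k-m_k$ happen to have a small nonzero average. SGVI cannot distinguish this from a displaced mean, so $m_k$ moves the opposite way. The iterates are then misplaced, but the samples, where both derivatives are evaluated, are correctly centered. We should therefore report the samples.

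SVRGVI reacts differently. The average of $c\,s_k$ acts as a random linear tilt of $V$. The solution responds through $H^{-1}$, and this response can be large.

> **Algorithm 1: Sample-averaged Gaussian VI of degree $r\in\{1,2\}$**
>
> 1. Run (4) with $b_k=\nabla V(X_k)$ and
> $$S_k=\nabla^2V(X_k)\ \ (r=1),\qquad S_k=\nabla^2V(X_k)+s_ks_k^\top-\Sigma_k^{-1}\ \ (r=2).$$
> 2. Report as mean the average of $X_k$ over $k_0\le k\le N$.
> 3. Report as covariance the average of $\Sigma_k$ if $r=1$, or of $(X_k-m_k)(X_k-m_k)^\top$ if $r=2$.

With the safeguards above, Alg. 1 is a scheme of degree $r$.

**Computational cost.** Alg. 1 makes the same number of queries as SGVI. Reusing the factorization needed for sampling, it adds $O(d^2)$ operations per step.

## 4 Theory

Define the noise at the optimum and its effect on the solution by
$$\xi_c=(\nabla U(Z)-cZ,\ S-I),\qquad \psi_c=H^{-1}\xi_c .$$
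Let $\psi^{(r)}$ be $\psi_0$ minus its $L^2$ projection onto polynomials of degree at most $r$, and put $R^{(r)}=\mathbb E\|\psi^{(r)}\|_G^2$.

**Lemma 1 (Exact errors).** *For SVRGVI($c$),*
$$N\,\mathbb EW_2^2(\bar\mu_N,\hat\pi)\to R_c:=\mathbb E\|\psi_c\|_G^2,\qquad \eta^{-1}\mathbb EW_2^2(\mu_N,\hat\pi)\to F_c:=\tfrac12\mathbb E\langle\psi_c,H\psi_c\rangle .$$
*Every weighted output satisfies $\liminf N\,\mathbb EW_2^2\ge R_c$. Moreover,*
$$\psi_c=\psi^{(1)}+(I-cH^{-1})(Z,0), \tag{6}$$
*and consequently*
$$R_c=R^{(1)}+\sum_{i=1}^d\|(I-cH^{-1})(e_i,0)\|_G^2,\qquad F_c-F_0=\frac c2\,(c\,\mathrm{Tr}\,\Lambda-2d). \tag{7}$$

Uniform averaging is thus the best way to weight the iterates of either method. The ratio $R_c/R_0$ compares the numbers of iterations they need to reach the same small error.

**Remark 1.** The covariance component of the last term in (6) is $cK^{-1}T^*Z$. Hence averaged SVRGVI never estimates the covariance better than averaged SGVI. For $c>0$ it is strictly worse on every skewed target.

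**Theorem 1 (Exact lower bound).** *For every target, the output $\mu^{\rm out}$ of every scheme of degree $r\in\{1,2\}$ satisfies*
$$\liminf_{N\to\infty}N\,\mathbb EW_2^2(\mu^{\rm out},\hat\pi)\ge R^{(r)} .$$
*For Alg. 1 the limit exists and equals $R^{(r)}$. Furthermore:*

- *$R^{(2)}\le R^{(1)}=R_0-\mathrm{Tr}\,\hat\Sigma$;*
- *$R^{(2)}>0$ unless $\pi$ is Gaussian;*
- *$R_c=R^{(1)}$ if and only if $c=1$ and $T=0$.*

Lem. 1 and Thm. 1 are proved in Appendix A.3. We next show that SVRGVI can fall far behind even the method it modifies.

**Theorem 2 (Less variance, more error).** *There is an absolute constant $C$ with the following property. For $c\in(0,1]$ and every integer $L\ge C/c^2$, the ridge target of Sect. 5 has $d=L^2+1$ and $\kappa\le L^3$, and:*

1. *At $\hat\pi$, the variance of $b_k$ under SVRGVI($c$) is at most $(1-c)^2+0.01$ times its variance under SGVI.*
2. *$R_0\le CL^2$ and $R_c\ge c^2L^3/C$.*
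3. *Let $f_c$ be the limit of $\eta^{-1}$ times the mean squared error of the first coordinate of $m_N$. Then $f_0\le C$ and $f_c\ge c^2L/C$.*

The proof is in Appendix A.4. At $c=0.9$, the value used by Luu et al., part 1 gives a fiftyfold variance reduction. By part 2 and Lem. 1, no weighting of the iterates rescues SVRGVI. Part 3 shows an unbounded loss for the algorithm as published, without averaging.

To bound the loss from above, we must control how many large singular values $T$ can have. Put $q=2+\log(\kappa d)$.

**Lemma 2 (Spectrum of the skewness tensor).** *Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $T$. For an absolute constant $C_1$, we have $\sigma_1^2\le C_1q\sqrt d$ and*
$$\#\{j:\sigma_j^2>t\}\le \frac{C_1q^2\,\beta\,\mathrm{Tr}\,\hat\Sigma}{t^3}\qquad\text{for all }t\ge C_1q .$$

The proof is in Appendix A.5. The power $t^3$ produces the exponent $1/3$ below.

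**Theorem 3 (Worst-case loss).** *Let $M=\min\{\sqrt d,\kappa^{1/3}\}$ and $c\in(0,1]$. For an absolute constant $C$, every target satisfies*
$$R_c\le(2+Cc^2qM)\,R_0 .$$
*Whenever $c^2M\ge C$, some target in dimension $d$ with condition number at most $\kappa$ satisfies $R_c\ge c^2MR_0/C$.*

The proof is in Appendix A.6. Finally, we consider the total error of the last iterate, which is the quantity bounded in Luu et al. (2025, Thm. 4).

**Theorem 4 (Last iterate).** *For every target and every $c\in(0,1]$,*
$$(1-c)^2F_0\le F_c\le(1+2c^2)F_0 .$$
*Gaussian targets attain the left inequality. For each such $c$, some one-dimensional target has $F_c>F_0$.*

The proof is in Appendix A.7.

**Remark 2.** These results are consistent with the theorems of Luu et al., which compare upper bounds. They show that this comparison cannot be upgraded to one between actual errors. At $c=0.9$, Thm. 4 also caps the gain at a factor of 100. This agrees with their observation that SGVI needs about 100 samples per step to match SVRGVI on Gaussian targets.

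## 5 Examples

**A curved ridge.** Let $n=L^2$, $\delta=1/100$ and $(x,y)\in\mathbb R\times\mathbb R^n$. Put
$$\rho(y)=\sqrt{n+\|y\|^2},\qquad w=\frac{x}{\sqrt L}+\delta\big(\rho(y)-\sqrt{2n}\big),\qquad \phi(w)=\log(1+e^w).$$
Define
$$U(x,y)=\nu_1L\,\phi(w)+\frac{x^2}{2L}+\frac{\nu_2}2\|y\|^2-\nu_3x,\qquad V(x,y)=U(x/\sqrt L,\,y).$$
The constants $\nu_1,\nu_2,\nu_3$ are determined in turn by $\mathbb E\,\partial_x^2U=1$, $\mathbb E\,\Delta_yU=n$ and $\mathbb E\,\partial_xU=0$, under the standard Gaussian.

Increasing $x$ while shrinking $y$ leaves $w$ unchanged, so $\mathcal F$ is nearly flat in that direction. Along it, the gradient noise and Hessian noise of SGVI almost cancel. The score correction has no such cancellation.

**A soft wall.** Let $t\ge2$. Choose a continuous $g\ge0$ supported in $[t,t+1]$ with $\mathbb Eg(Z)=1$. Define $V$ on $\mathbb R$ by $V''=t^{-2}+(1-t^{-2})g$ and $\mathbb EV'(Z)=0$. Then $\hat\pi=\mathcal N(0,1)$, and $F_c>F_0$ once $t^2>8/c$.

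## 6 Discussion

The linearization behind Lem. 1 is the classical one of Polyak & Juditsky (1992). In VI, iterate averaging is studied by Dhaka et al. (2020), and sandwich formulas for Monte Carlo error appear in Giordano et al. (2024). The score correction goes back to Roeder et al. (2017), and Kim et al. (2024) bound its per-step variance from above and below.

Alg. 1 is related to two older ideas. Moment matching acts asymptotically like a control variate (Boyle et al., 1997). Salimans & Knowles (2013; 2014) exploit cancellation between statistics of the same draws, and average the sample points inside a Gaussian update. In Alg. 1, the feedback of the optimizer performs the matching.

Lai & Chen (2026) obtain sharp local rates for the Fisher–Rao flow by a spectral analysis in the same whitened coordinates. Our bound on $\sigma_1$ is of a similar kind. Thm. 3 needs, in addition, the count of all large singular values in Lem. 2.

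Our results have four limitations. They are asymptotic in $N$. Thm. 1 covers the schemes of Sect. 3, not all algorithms. The two sides of Thm. 3 differ by a logarithm. The constants in Thm. 2 are large, so it establishes a growth rate and does not predict the loss on typical models.

## 7 Conclusion

The best asymptotic accuracy available from linear or quadratic control variates can be computed for each target and attained without estimating any coefficient. The score control variate attains the linear bound only when the target is not skewed. Otherwise it can lose to SGVI by a factor of order $\min\{\sqrt d,\kappa^{1/3}\}$. Averaging the samples of SGVI improves on averaging its iterates for every target in our class, and is never asymptotically worse than SVRGVI.

## A Theory

### A.1 The Hessian of the objective

For $A\in\mathcal S^d$, let $h_A(z)=z^\top Az-\mathrm{Tr}A$, so that $\mathbb E\,h_Ah_B=2\langle A,B\rangle$. Gaussian integration by parts gives
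$$\mathbb E[\xi_0\langle a,Z\rangle]=(a,T^*a)=H(a,0),\qquad \mathbb E[\xi_0h_A]=(TA,QA)=H(0,A)-2(0,A). \tag{8}$$

The gradient of $\mathcal F$ in $\theta$ is $(\mathbb E\nabla U,\ \mathbb E\nabla^2U-(I+2A)^{-1})$, with expectations under $\mathcal N(a,I+2A)$. The derivative of the log-density of this law at $\theta=0$ is $\langle a,z\rangle+h_A(z)$. So (8) shows that $H$ is the Hessian.

Full symmetry of $T$ and $Q$ gives $TA=\mathbb E[SAZ]$ and
$$\mathbb E[Z^\top ASAZ]=\|A\|^2+\langle A,QA\rangle=\|A\|^2+\mathbb E[h_A(Z)\langle S,A\rangle]. \tag{9}$$
Therefore
$$\langle\theta,H\theta\rangle=\|a+TA\|^2+\langle A,KA\rangle=\mathbb E[(a+AZ)^\top S(a+AZ)]+\|A\|^2 . \tag{10}$$
Taking $a=-TA$ gives $K\succeq I$. Using $S\succeq\alpha\hat\Sigma$ and the arithmetic–harmonic mean inequality gives $H\succeq\alpha G$. Finally, (3) gives
$$H^{-1}(u,B)=(u-TA,\ A),\qquad A=K^{-1}(B-T^*u). \tag{11}$$

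### A.2 Linearization of the iterates

Consider any scheme of degree at most two. In A.2 and A.3, constants may depend on the target, the initialization and the coefficient bound, but not on $k$ or $N$. We take $\eta$ small.

**The covariances stay in $\mathcal K$.** The function $J_\eta$ is increasing, and $J_\eta((1-\eta t)^2/t)=1/t$ for $0<t\le1/\eta$. Suppose $\Sigma_k\in\mathcal K$.

If no Hessian correction is used, then $\alpha I\preceq S_k\preceq\beta I$. The eigenvalues of the argument of $J_\eta$ then lie between the values of $(1-\eta t)^2/t$ at $t=4\beta$ and $t=\alpha/4$. Hence $\Sigma_{k+1}\in\mathcal K$.

If a correction is used, then $\|S_k\|=O(\eta^{-1/2})$, so $\Sigma_{k+1}-\Sigma_k=O(\eta^{1/2})$. The spectral safeguard again gives $\Sigma_{k+1}\in\mathcal K$.

**One step.** Let $\Phi$ be the vector field, in $\theta$-coordinates, of the BW flow
$$\dot m=-\mathbb E_\mu\nabla V,\qquad \dot\Sigma=2I-(\mathbb E_\mu\nabla^2V)\Sigma-\Sigma\,\mathbb E_\mu\nabla^2V .$$
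For $x$ bounded away from zero, $J_\eta(x)=x+2\eta+O(\eta^2)$. Thus
$$\theta_{k+1}=\theta_k+\eta\Phi(\theta_k)-\eta G^{-1}\varepsilon_k+\eta^2\varrho_k, \tag{12}$$
where $\mathbb E[\varepsilon_k|\mathcal P_k]=0$, and $\varepsilon_k,\varrho_k$ have bounded conditional moments of every order. The truncation at $\|Z_k\|\le\eta^{-1/4}$ biases $S_k$ by $O(\eta)$, and we absorb this bias in $\varrho_k$.

The field $\Phi$ is smooth, by Gaussian smoothing, and grows at most linearly on $\mathbb R^d\times\mathcal K$. It is the negative BW gradient of $\mathcal F$. Hence, on this set,
$$\Phi(\theta)=-\mathcal A\theta+O(\|\theta\|^2),\qquad \mathcal A=G^{-1}H .$$
The operator $\mathcal A$ is self-adjoint for $\langle\cdot,\cdot\rangle_G$, with spectrum in $[\alpha,\infty)$.

**Fourth moments.** On $\mathbb R^d\times\mathcal K$, the function $D(\theta)=W_2^2(\mu_\theta,\hat\pi)$ has bounded Hessian and is comparable to $\|\theta\|^2$. The BW flow satisfies $D(\theta_t)\le e^{-2\alpha t}D(\theta_0)$ from any starting point (Lambert et al., 2022). So $\langle\nabla D,\Phi\rangle\le-2\alpha D$.

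Write $D_k=D(\theta_k)$. Taylor expansion of (12) gives
$$\mathbb E[D_{k+1}-D_k|\mathcal P_k]\le-2\alpha\eta D_k+C\eta^2(1+D_k),$$
$$\mathbb E[(D_{k+1}-D_k)^2|\mathcal P_k]\le C\eta^2(D_k+D_k^2)+C\eta^4 .$$
Since $C\eta^2D_k\le\alpha\eta D_k^2+C'\eta^3$, we obtain $\mathbb ED_{k+1}^2\le(1-2\alpha\eta)\mathbb ED_k^2+C''\eta^3$. With $k_1=k_0/2$, it follows that
$$\mathbb E\|\theta_k\|^4=O(\eta^2)\qquad(k\ge k_1). \tag{13}$$

**The noise.** The Hessian $\nabla^2V$ is bounded and continuous. By (13) and dominated convergence, uniformly in $k\ge k_1$,
$$\varepsilon_k=\xi_0(Z_k)+\tilde p_k(Z_k)+o_{L^2}(1). \tag{14}$$
Here $\tilde p_k$ is the image of $p_k$ under $(b,B)\mapsto(\hat\Sigma^{1/2}b,\hat\Sigma^{1/2}B\hat\Sigma^{1/2})$. The error term is itself a martingale difference. For SVRGVI($c$), (14) reads $\varepsilon_k=\xi_c(Z_k)+o_{L^2}(1)$.

**Weighted outputs.** Put $P=I-\eta\mathcal A$, whose $G$-operator norm is at most $1-\alpha\eta$. By (12) and (13), for $k\ge k_1$,
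$$\theta_{k+1}=P\theta_k-\eta\mathcal AH^{-1}\varepsilon_k+O_{L^2}(\eta^2).$$
Unrolling from $k_1$ gives
$$\sum_kw_k\theta_k=-\sum_{j=k_1}^{N-1}M_jH^{-1}\varepsilon_j+O_{L^2}(\eta),\qquad M_j=\eta\mathcal A\sum_{k>j}w_kP^{k-1-j}. \tag{15}$$
The $M_j$ are positive semidefinite for $\langle\cdot,\cdot\rangle_G$, and
$$\sum_jM_j=\sum_kw_k(I-P^{k-k_1})=I+o(1).$$
Taking traces shows that $\sum_j\|M_j\|=O(1)$.

The output correction has fourth moment $O(N^{-2})=O(\eta^2)$, by Burkholder's inequality. Projection onto $\mathcal K$ is Lipschitz and inactive near $\theta=0$, so it moves $\theta$ by $O(\|\theta\|^2)$. Thus the projection, the remainder in (2) and the remainder in (15) are all $O(\eta)=o(N^{-1/2})$ in $L^2$. We omit them below.

### A.3 Proof of Lemma 1 and Theorem 1

**Algebraic identities.** By (8), $\mathbb E[\psi_0Z_i]=(e_i,0)$. So $\psi_0=\psi^{(1)}+(Z,0)$, which proves (6). The two terms in (6) are uncorrelated, which gives (7) and $R_0=R^{(1)}+\mathrm{Tr}\,\hat\Sigma$.

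Equality $R_c=R^{(1)}$ means that $H(e_i,0)=c(e_i,0)$ for all $i$. By (3), this says $c=1$ and $T=0$.

The inequality $R^{(2)}\le R^{(1)}$ holds by definition. If $R^{(2)}=0$, then $S$ is a bounded polynomial, hence constant, and $\pi$ is Gaussian.

**Lower bounds.** For a scheme of degree $r$, take $\varphi=\psi^{(r)}$. For a weighted output of SVRGVI($c$), take $\varphi=\psi_c$. In either case, (14) gives
$$\mathbb E[H^{-1}\varepsilon_j\otimes\varphi(Z_j)]=\mathbb E[\varphi\otimes\varphi]+o(1)$$
uniformly in $j$.

Let $Y=N^{-1}\sum_{j=k_1}^{N-1}\varphi(Z_j)$. In the first case $Y$ is uncorrelated with the output correction, and in the second there is no such correction. By (15) and orthogonality of martingale differences,
$$\mathbb E\langle\theta^{\rm out},Y\rangle_G=-\frac{\mathbb E\|\varphi\|_G^2+o(1)}N,\qquad \mathbb E\|Y\|_G^2\le\frac{\mathbb E\|\varphi\|_G^2}N .$$
Both lower bounds follow from $\|\theta\|_G^2\ge-2\langle\theta,Y\rangle_G-\|Y\|_G^2$.

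**Uniform averages.** For uniform weights, $\|M_j\|=O(1/N)$ for all $j$. For $j\ge k_0$ we have $M_j=(I-P^{N-j})/(N-k_0+1)$. Hence $\sum_j\|M_j-I/N\|^2=o(1/N)$, and
$$\bar\theta_N=-\frac1N\sum_{j=k_1}^{N-1}H^{-1}\varepsilon_j+o_{L^2}(N^{-1/2}). \tag{16}$$
Together with (14), this gives the limit $R_c$.

**Attainment.** For $r=1$, we have $H^{-1}\xi_0=\psi^{(1)}+(Z,0)$. Reporting the average sample adds $N^{-1}\sum_j(Z_j,0)+o_{L^2}(N^{-1/2})$ to (16). This cancels the second term, so the limit is $R^{(1)}$.

For $r=2$, the limiting noise is $\xi=\xi_0+(0,ZZ^\top-I)$. Since $\mathbb E[(ZZ^\top-I)h_A]=2A$, (8) gives $\mathbb E[\xi\langle a,Z\rangle]=H(a,0)$ and $\mathbb E[\xi h_A]=H(0,A)$. Therefore
$$H^{-1}\xi=\psi^{(2)}+\big(Z,\tfrac12(ZZ^\top-I)\big).$$
The output rule adds the empirical average of the last term to (16), up to $o_{L^2}(N^{-1/2})$. So the limit is $R^{(2)}$.

**Last iterate.** Here $M_j=\eta\mathcal AP^{N-1-j}$. For any $e\in\mathbb R^d\times\mathcal S^d$, (14) and (15) give
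$$\eta^{-1}\mathbb E\langle e,\theta_N\rangle_G^2\to\int_0^\infty\mathbb E\langle \exp(-t\mathcal A)e,\ \xi_c\rangle^2\,dt . \tag{17}$$
Summing over a $G$-orthonormal eigenbasis of $\mathcal A$ gives $\frac12\mathbb E\langle\xi_c,H^{-1}\xi_c\rangle=F_c$. ∎

### A.4 Proof of Theorem 2

From now on, all implicit constants are absolute. We take $L$ large, index the $x$-coordinate by $0$, and write $U_x=\partial_xU$.

**Step 1: the target.** We have $\rho\ge L$, $\|\nabla\rho\|\le1$ and $0\preceq\nabla^2\rho\preceq I/L$. Also $|\rho-\sqrt{2n}|\le|\|y\|^2-n|/\sqrt{2n}$, so $\|\rho-\sqrt{2n}\|_{L^2}\le1$. The formulas $\Delta\rho=n/\rho-\|y\|^2/\rho^3$ and $\langle y,\nabla\rho\rangle=\rho-n/\rho$ then give
$$\|\Delta\rho-L/\sqrt2\|_{L^2}\le2,\qquad \|\langle y,\nabla\rho\rangle-L/\sqrt2\|_{L^2}\le2 . \tag{18}$$

The function $\phi$ satisfies $0<\phi'<1$, $\frac14(1-w^2/4)\le\phi''\le\frac14$ and $|\phi'''|\le\frac14$. With $\nabla w=(L^{-1/2},\delta\nabla\rho)$,
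$$\nabla^2U=\nu_1L\phi''\,\nabla w\nabla w^\top+\mathrm{diag}\big(L^{-1},\ \nu_2I+\nu_1\delta L\phi'\nabla^2\rho\big). \tag{19}$$
Since $\mathbb Ew^2\le L^{-1}+\delta^2$, we get $\nu_1=(1-L^{-1})/\mathbb E\phi''\in[3,5]$. Taking the trace of the $y$-block gives $\nu_2\in[1-6\delta,1]$. It follows that $L^{-2}I\preceq\nabla^2V\preceq LI$.

Rotational symmetry in $y$ gives $\mathbb E\nabla U=0$ and $\mathbb E\nabla^2U=I$. Hence $\hat\pi=\mathcal N(0,\mathrm{diag}(L,I_n))$, and $U$ is the whitened potential.

**Step 2: variance reduction.** The variable $U_x=\nu_1\sqrt L\phi'+x/L-\nu_3$ is centered, so $\mathbb EU_x^2\le9L$. Also $\nabla_yU=(\nu_2+\nu_1\delta\phi'L/\rho)y$, so $\|\nabla_yU-y\|\le6\delta\|y\|$.

At $\hat\pi$, let $s=\hat\Sigma^{-1}X$. Then
$$\mathbb E\|\nabla V-s\|^2=L^{-1}(\mathbb EU_x^2-1)+\mathbb E\|\nabla_yU-y\|^2\le9+36\delta^2n .$$
This residual is uncorrelated with $s$, and $\mathbb E\|s\|^2\ge n$. So the variance ratio is at most $(1-c)^2+36\delta^2+9/n$. This proves part 1.

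**Step 3: cancellation of the noise.** The group $O(n)$ acts orthogonally on vectors and matrices, and it commutes with $T,K,H,G$. The invariant matrices form the space $\mathcal I$ with orthonormal basis $E_0=e_0e_0^\top$ and $E_1=\mathrm{diag}(0,I_n)/L$. By symmetry,
$$T^*e_0=u_0E_0+u_1E_1,\qquad T^*e_i=\frac{u_1}L(e_0e_i^\top+e_ie_0^\top)\quad(i\ge1),$$
where $u_0=\mathbb E\,\partial_x^3U=O(L^{-1/2})$ and $u_1=\mathbb E\,\partial_x\langle E_1,\nabla^2U\rangle$.

Put $u=\delta\sqrt{L/2}$. By (19), $\langle E_1,\nabla^2U\rangle=uU_x+\chi+\text{constant}$, where
$$\chi=\nu_1\delta^2\phi''\|\nabla\rho\|^2+\nu_1\delta\phi'(\Delta\rho-L/\sqrt2)-ux/L .$$
By (18), $\|\chi\|_{L^2}=O(1)$ and $\|\partial_x\chi\|_{L^2}=O(L^{-1/2})$. Hence $u_1=u+O(L^{-1/2})$, and $u_1^2\asymp L$.

Let $\zeta=S-I-T^*\nabla U$. Its components in $\mathcal I$ are
$$\langle E_0,\zeta\rangle=\partial_x^2U-1-u_0U_x,\qquad \langle E_1,\zeta\rangle=(u-u_1)U_x+\chi-\mathbb E\chi .$$
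Both are $O(1)$ in $L^2$.

**Step 4: the error of SGVI.** By (11), $\psi_0=(a,A)$ with $A=K^{-1}\zeta$ and $a=\nabla U-TA$. The operator $K^{-1}$ is a contraction that preserves $\mathcal I$ and $\mathcal I^\perp$. So the projection of $A$ onto $\mathcal I$ is $O(1)$ in $L^2$. This gives $\mathbb EA_{00}^2=O(1)$ and $\mathbb Ea_0^2=O(L)$.

For the other coordinates, note that $S-I$, $\nabla_yU$ and $T^*\nabla U$ are all $O(L)$ in $L^2$. The same is then true of $A$ and of $(a_i)_{i\ge1}$.

The metric $G$ gives weight $L$ to $a_0$ and $A_{00}$, and weight at most $2$ to every other entry. Hence $R_0=O(L^2)$.

**Step 5: the error of SVRGVI.** Applying (10) to $(0,E_0)$ gives $\langle E_0,KE_0\rangle=O(1)$. Applying it to $(-ue_0,E_1)$, and using (18) and (19), gives
$$\langle E_1,KE_1\rangle\le\frac{\nu_1\delta^2}{4L}\,\mathbb E\big(\langle y,\nabla\rho\rangle-L/\sqrt2\big)^2+\frac{u^2}L+(1+5\delta)+1=O(1).$$
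So $K$ has operator norm $O(1)$ on $\mathcal I$, and
$$\Lambda_{00}=1+\langle T^*e_0,K^{-1}T^*e_0\rangle\gtrsim u_1^2\gtrsim L .$$
By (7), $R_c\ge L(1-c\Lambda_{00})^2\gtrsim c^2L^3$. This proves part 2.

**Step 6: the last iterate.** Apply (17) with $e=(e_0/\sqrt L,0)$, which has $\|e\|_G=1$. By symmetry, $v_t=\exp(-t\mathcal A)e=(a_te_0,A_t)$ with $A_t\in\mathcal I$. Put $z_t=a_t+\langle T^*e_0,A_t\rangle$. Then
$$\langle v_t,\xi_c\rangle=z_tU_x+\langle A_t,\zeta\rangle-c\,a_tx . \tag{20}$$

Differentiating $\|v_t\|_G^2$ and $\langle v_t,Hv_t\rangle$ gives
$$\int_0^\infty\langle v_t,Hv_t\rangle dt=\frac12,\qquad \int_0^\infty\langle Hv_t,G^{-1}Hv_t\rangle dt=\frac1{2L}.$$
The first identity and (10) give $\int\|A_t\|^2dt\le1/2$. The vector $(0,E_1)$ is an eigenvector of $G$ with eigenvalue one, so the second identity gives
$$\int(u_1z_t+\langle E_1,KA_t\rangle)^2dt\le\frac1{2L}.$$
Hence $\int z_t^2dt=O(1/L)$. By (20) and Steps 2 and 3, $f_0=O(1)$.

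Now let $\nu$ be the spectral measure of $\mathcal A$ at $e$. It is supported in $[L^{-2},\infty)$. It satisfies $\sqrt La_t=\int\exp(-ts)\,\nu(ds)$ and $\int s^{-1}\nu(ds)=L\Lambda_{00}$. On its support, $1/(s+s')\ge1/(2L^2ss')$. Therefore
$$L\int a_t^2dt=\iint\frac{\nu(ds)\,\nu(ds')}{s+s'}\ge\frac{\Lambda_{00}^2}2\gtrsim L^2 .$$
By (20), $\sqrt{f_c}\ge c\,(\int a_t^2dt)^{1/2}-\sqrt{f_0}\gtrsim c\sqrt L$ once $c^2L$ is large. This proves part 3. ∎

### A.5 Proof of Lemma 2

We use three facts.

**(a) Gaussian series** (Tropp, 2012, Thm. 1.5). For fixed $d_1\times d_2$ matrices $M_l$, define the variance parameter
$$v=\max\Big\{\Big\|\sum_l M_lM_l^\top\Big\|_{\rm op},\ \Big\|\sum_l M_l^\top M_l\Big\|_{\rm op}\Big\}.$$
Then $\mathbb P(\|\sum_l Z_lM_l\|_{\rm op}\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$. If $d_1,d_2\le d$, integrating this tail shows that the operator norm is $O(\sqrt{qv})$ in $L^{2q}$.

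**(b) Pairing with the Hessian.** Let $W\succeq0$ be deterministic, and suppose $Y\preceq yW$ for a random scalar $y\ge0$. By (1), $\langle S,W\rangle$ lies in $[0,\kappa\,\mathrm{Tr}W]$ and has mean $\mathrm{Tr}W$. Hölder's inequality gives
$$\mathbb E\langle S,Y\rangle\le\kappa^{1/q}\|y\|_{L^q}\mathrm{Tr}W\le3\|y\|_{L^q}\mathrm{Tr}W .$$

**(c) Cauchy–Schwarz.** Extend $T$ to all matrices by $TB=\mathbb E[SBZ]$. Symmetry of $T$ gives $TB=TB^\top$. Since $S\succeq0$ and $\mathbb ES=I$,
$$\|TB\|^2\le\mathbb E\langle S,BZZ^\top B^\top\rangle .$$

**Claim.** *Let $A_1,\dots,A_m$, with $m\le d$, be orthonormal symmetric matrices supported on a subspace $E$ of dimension $n$. Then*
$$\sum_j\|TA_j\|^2\lesssim q\,(m+\sqrt{mn}). \tag{21}$$

*Proof of the claim.* The matrix $\sum_jA_j^2$ has trace $m$. Let $\Pi$ project onto its eigenspaces with eigenvalue above one, so $\mathrm{rank}\,\Pi\le m$. Put $\Pi'=I-\Pi$ and
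$$B_j=\tfrac12\Pi A_j(I+\Pi'),\qquad D_j=\Pi'A_j\Pi' .$$
Then $TA_j=2TB_j+TD_j$. Each of the two families is the image of $(A_j)$ under a linear contraction, so its Gram matrix is at most $I$. The $D_j$ are supported on $E$, and $\sum_jD_j^2\preceq\Pi'(\sum_jA_j^2)\Pi'\preceq I$.

*The matrices $B_j$.* On the range of $\Pi$, put $W=\Pi+\sum_jB_jB_j^\top$, so $\mathrm{Tr}W\le2m$. Consider the Gaussian series $\Xi=W^{-1/2}[B_1Z,\dots,B_mZ]$. Its two variance matrices are
$$W^{-1/2}\Big(\sum_jB_jB_j^\top\Big)W^{-1/2}\preceq I,\qquad \big(\mathrm{Tr}\,B_i^\top W^{-1}B_j\big)_{ij}\preceq I .$$
Also $\sum_jB_jZZ^\top B_j^\top\preceq\|\Xi\|_{\rm op}^2W$. Facts (a)–(c) give $\sum_j\|TB_j\|^2\lesssim qm$.

*The matrices $D_j$.* By (c) and (9),
$$\sum_j\|TD_j\|^2\le m+\mathbb E\Big\langle S,\sum_jh_{D_j}(Z)D_j\Big\rangle .$$
Put $\omega=\sqrt{m/n}$. On $E$, now take $W=\omega I+\omega^{-1}\sum_jD_j^2$ and $\tilde D_j=W^{-1/2}D_jW^{-1/2}$. Then $\mathrm{Tr}W\le2\sqrt{mn}$. Since $W^{-1}\preceq\omega^{-1}I$, we also have $\sum_j\tilde D_j^2\preceq I$.

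By (b), it remains to show that $Y(Z)=\sum_jh_{D_j}(Z)\tilde D_j$ has operator norm $O(q)$ in $L^q$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, it suffices to bound $Y(Z)-Y(Z')$. After rotating $(Z,Z')$, this difference has the law of
$$2\sum_j(Z'^\top D_jZ)\,\tilde D_j .$$
Let $\Xi'=[D_1Z,\dots,D_mZ]$. Given $Z$, the sum is a Gaussian series in $Z'$ with variance matrix
$$\sum_{i,j}(\Xi'^\top\Xi')_{ij}\tilde D_i\tilde D_j\preceq\|\Xi'\|_{\rm op}^2\,I .$$
The matrix $\Xi'$ is itself a Gaussian series. Its variance matrices are $\sum_jD_j^2\preceq I$ and the Gram matrix of $(D_j)$. Two applications of (a) give the bound $O(q)$, which proves the claim.

*Proof of the lemma.* Taking $m=1$ and $n=d$ in (21) bounds $\sigma_1^2$.

Now let $m=\#\{j:\sigma_j^2>t\}$, and assume $m\ge1$. Let $\Pi$ project onto $E=\mathrm{span}\{e_i:\beta\lambda_i\ge t/16\}$, and put $\Pi'=I-\Pi$. The dimension of $E$ is $n\le16\beta\,\mathrm{Tr}\hat\Sigma/t$.

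If $B=\Pi'B$, then (c) and $S\preceq\beta\hat\Sigma$ give $\|TB\|^2\le t\|B\|^2/16$. Hence, for symmetric $A$,
$$\|TA-T(\Pi A\Pi)\|=\|T(\Pi'A(I+\Pi))\|\le\tfrac12\sqrt t\,\|A\| .$$
On the span of the top $m$ right singular vectors of $T$, it follows that
$$\|T(\Pi A\Pi)\|\ge\tfrac12\sqrt t\,\|A\|\ge\tfrac12\sqrt t\,\|\Pi A\Pi\| .$$
So $A\mapsto\Pi A\Pi$ is injective on that span. Applying (21) to an orthonormal basis of its image gives $mt\lesssim q(m+\sqrt{mn})$. If $t\ge C_1q$ with $C_1$ large, then $m\lesssim q^2n/t^2\lesssim q^2\beta\,\mathrm{Tr}\hat\Sigma/t^3$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** By (3),
$$(I-cH^{-1})(e_i,0)=(1-c)(e_i,0)+cH^{-1}(0,T^*e_i).$$
Let $A_1,\dots,A_d$ be orthonormal right singular vectors of $T$. Then (7) gives
$$R_c\le2R_0+2c^2\Omega,\qquad \Omega=\sum_j\sigma_j^2\,\|H^{-1}(0,A_j)\|_G^2 .$$
Fix $\ell>0$ and put $\Theta=\sum_{\sigma_j^2>\ell}\sigma_j^2$.

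For the terms with $\sigma_j^2>\ell$, use $H\succeq\alpha G$ and $K\succeq I$:
$$\|H^{-1}(0,A_j)\|_G^2\le\alpha^{-1}\langle A_j,K^{-1}A_j\rangle\le\alpha^{-1}.$$
These terms contribute at most $\Theta/\alpha$ to $\Omega$.

For the other terms, (8) gives $2H^{-1}(0,A_j)=(0,A_j)-\mathbb E[\psi_0h_{A_j}]$. The variables $h_{A_j}/\sqrt2$ are orthonormal, so Bessel's inequality gives
$$\sum_j\|\mathbb E[\psi_0h_{A_j}]\|_G^2\le2R_0 .$$
The arithmetic–harmonic mean inequality and the symmetry of $T$ give
$$\sum_j\sigma_j^2\|(0,A_j)\|_G^2=\sum_{i,j,k}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}T_{ijk}^2\le\mathrm{Tr}(\hat\Sigma\,TT^*)\le\ell\,\mathrm{Tr}\hat\Sigma+\Theta/\alpha .$$
Since $\mathrm{Tr}\hat\Sigma\le R_0$, these bounds combine to
$$\Omega\le\tfrac32\,(\ell R_0+\Theta/\alpha).$$

If $\ell=C_1q\sqrt d$, then $\Theta=0$ by Lem. 2. If $\ell=C_1q\kappa^{1/3}$, integrating the count in Lem. 2 gives
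$$\Theta/\alpha\lesssim q^2\kappa\,\mathrm{Tr}\hat\Sigma/\ell^2\lesssim\kappa^{1/3}R_0 .$$
The better of the two choices gives $\Omega\lesssim qMR_0$.

**Lower bound.** Take $L=\lfloor\min\{\sqrt{d-1},\kappa^{1/3}\}\rfloor$. Form the product of $\lfloor d/(L^2+1)\rfloor$ ridge targets. Fill the remaining coordinates, of which there are at most $L^2$, with standard Gaussians. The condition number is at most $L^3\le\kappa$.

For a product target, the matrix part of $\xi_c$ is block diagonal, and $H$ acts block by block on such pairs. So $R_c$ is additive over the factors. Each Gaussian coordinate adds $1$ to $R_0$. Thm. 2 now gives $R_c/R_0\gtrsim c^2L\gtrsim c^2M$. ∎

### A.7 Proof of Theorem 4

Put $\Gamma=\mathbb E\langle\psi^{(1)},H\psi^{(1)}\rangle$. By (6),
$$2F_c=\Gamma+(1-c)^2d+c^2\,\mathrm{Tr}(TK^{-1}T^*).$$
This gives $F_c\ge(1-c)^2F_0$. For Gaussian targets $\Gamma=0$ and $T=0$, so equality holds.

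The first component of $H\psi^{(1)}$ is $\nabla U-Z$. By (10), then Bessel's inequality with (8), and then $K\succeq I$,
$$\Gamma\ge\mathbb E\|\nabla U-Z\|^2\ge\tfrac12\mathrm{Tr}(TT^*)\ge\tfrac12\mathrm{Tr}(TK^{-1}T^*).$$
Hence $F_c\le(1+2c^2)F_0$.

For the soft wall of Sect. 5, apply (10) to $\theta=(1,-1/t)$. On the support of $g$ we have $|1-Z/t|\le1/t$, so
$$\langle\theta,H\theta\rangle\le t^{-2}(1+t^{-2})+t^{-2}+t^{-2}\le4t^{-2}.$$
Cauchy–Schwarz gives $1=\langle(1,0),\theta\rangle^2\le\Lambda\,\langle\theta,H\theta\rangle$, so $\Lambda\ge t^2/4$. By (7), $F_c>F_0$ whenever $t^2>8/c$. ∎
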